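# When is time averaging efficient? The case of the fixed effects panel data model with stationary noise

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Fixed Effects Generalized Least Squares (FEGLS) panel data model, the slope is estimated with optimal weights, but each fixed effect is estimated by a plain time average. We characterize the noise processes for which the time average is asymptotically as precise as the best linear unbiased estimator of a constant. The only assumptions are weak stationarity and nonsingular covariance matrices, and the criterion is explicit in the partial autocorrelations. If the correlations decay at least like some power of the lag, it says that the arithmetic and harmonic means of the long-run variances of the successive autoregressive approximations are asymptotically equal. In that case, efficiency for a constant implies efficiency for polynomial trends of every fixed degree. We then consider noise whose covariance eigenvalues are bounded away from zero and whose time average has variance $O(1/T)$. In this class, efficiency is equivalent to the asymptotic commutation of de-meaning and matrix inversion, which Gnecco, Nutarelli and Selvi assumed for first-order autoregressive noise. It is also equivalent to the large-budget validity of their rule for trading training set size against precision of supervision.

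**Keywords** Fixed effects panel data model · Best linear unbiased estimator · Partial autocorrelations · Toeplitz matrices · Optimal training set size

## 1 Introduction

When a sensor, a firm or a patient is measured repeatedly, the errors are usually correlated over time. A limited budget can then be spent on many rough measurements or on a few precise ones. Gnecco et al. (2021) studied this choice for the FEGLS panel data model with first-order autoregressive (AR(1)) noise. For a fixed number of units, they found that the cheapest measurements are best when precision grows less than proportionally with cost, and the most expensive ones when it grows more than proportionally.

Two ingredients of their analysis look incidental. First, the fixed effects are estimated by unweighted averages of residuals, although the noise covariance is known. Second, de-meaning is assumed to commute asymptotically, in spectral norm, with inversion of the covariance matrix. This is their Eq. (22), for which they give numerical evidence. We ask what these two ingredients require of a general stationary noise, and how they are related to the resulting design rule.

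The first ingredient leads to a classical subject. The sample mean is asymptotically efficient among linear unbiased estimators when the spectral density is positive and continuous (Grenander 1954; Grenander and Rosenblatt 1957). Vitale (1973), Adenstedt (1974), and Samarov and Taqqu (1988) treated densities with a power-type zero or pole at the origin. Máté et al. (1991) obtained the asymptotics of the corresponding extremal problem at almost every frequency, for densities with integrable logarithm. Ginovyan (2026) gives a recent account of the subject. These results start from regularity assumptions on the spectrum. We know of no earlier necessary and sufficient condition on the noise that covers general stationary processes.

We obtain such a condition, assuming only that the covariance matrices are nonsingular (Theorem 3.2). It shows that efficiency is possible only if the variance of the sum of $T$ errors grows like $T$ or like $T^2$, up to a slowly varying factor. We also characterize when averaging loses at most a constant factor (Theorem 3.3). In the first of the two efficient regimes, we determine the order of the loss and extend efficiency to polynomial trends (Theorem 3.4).

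We then return to the panel data model. Suppose that the covariance eigenvalues are bounded away from zero and that the time average has variance $O(1/T)$. Then the two ingredients above and the design rule are all equivalent (Theorem 4.2). They hold for AR(1) noise, and they can fail for a spectral density bounded between two positive constants.

Section 2 introduces the model and notation. Section 3 treats efficiency, and Sect. 4 treats de-meaning and the design rule. Section 5 gives examples, and Sect. 6 discusses related ideas and limitations. The main proofs are in the Appendices.

## 2 Background

Let $(\varepsilon_t)_{t\in\mathbb Z}$ be a real, centered, weakly stationary process with covariances $r(h)$ and $r(0)=1$. **Throughout, the matrix $\Psi=\Psi_T=(r(s-t))_{s,t=1}^T$ is assumed to be nonsingular for every $T$.** We denote the spectral measure by $\mu$, and write $d\mu=f\,d\theta/2\pi$ when it has a density.

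The observations are

$$z_{i,t}=\eta_i+\beta'x_{i,t}+\sigma\varepsilon_{i,t},\qquad i=1,\dots,N,\quad t=1,\dots,T,$$

where the units carry independent copies of the noise, independent of the inputs. Let $X_i$ and $z_i$ collect the inputs and outputs of unit $i$. Let $\mathbf 1$ be the vector of ones, and set $u=\mathbf 1/T$, $Q=I-\mathbf 1\mathbf 1'/T$ and $\Phi=Q\Psi Q$. With $\Phi^+$ the Moore–Penrose pseudoinverse, the FEGLS estimates are

$$\hat\beta=G^{-1}\sum_iX_i'\Phi^+z_i,\qquad G=\sum_iX_i'\Phi^+X_i,\qquad \hat\eta_i=u'(z_i-X_i\hat\beta).\tag{1}$$

We write $|w|$ for the Euclidean norm and $\|w\|=(w'\Psi w)^{1/2}$ for the standard deviation of $\sum_t w_t\varepsilon_t$. A *contrast* is a vector with $\mathbf 1'w=0$. The variance of the time average and that of the best linear unbiased estimator of a constant are

$$V_T=\|u\|^2,\qquad \lambda_T=\min_{\mathbf 1'w=1}\|w\|^2=\frac1{\mathbf 1'\Psi^{-1}\mathbf 1}.$$

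The minimizer is $w^\circ=\lambda_T\Psi^{-1}\mathbf 1$, and $\lambda_T$ is nonincreasing. The *efficiency* of averaging is $e_T=\lambda_T/V_T\le1$.

The assumption of Gnecco et al. (2021, Eq. (22)) is that

$$\Delta_T:=\|\Phi^+-Q\Psi^{-1}Q\|_2\longrightarrow0,\tag{2}$$

where $\|\cdot\|_2$ is the spectral norm. To evaluate $\Delta_T$, recall the identity (Khatri 1966)

$$\Phi^+=\Psi^{-1}-w^\circ w^{\circ\prime}/\lambda_T.\tag{3}$$

Indeed, the right-hand side is symmetric, annihilates $\mathbf 1$, and gives $Q$ when multiplied by $\Phi$. Multiply (3) by $Q$ on both sides, and note that $w^\circ$ is $\Psi$-orthogonal to all contrasts. This gives

$$\Delta_T=\frac{|w^\circ-u|^2}{\lambda_T},\qquad \frac1{e_T}-1=\frac{\|w^\circ-u\|^2}{\lambda_T}.\tag{4}$$

Let $a_1,a_2,\ldots\in(-1,1)$ be the partial autocorrelations of the noise, and set

$$\omega_0=1,\qquad\omega_n=\prod_{j=1}^n\frac{1+a_j}{1-a_j}.$$

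Then $\omega_n$ is the long-run variance of the AR($n$) process with covariances $r(0),\dots,r(n)$. Every sequence in $(-1,1)$ is a sequence of partial autocorrelations (Ramsey 1974), so every positive sequence $(\omega_n)$ with $\omega_0=1$ occurs. Define

$$A_T=\sum_{n=0}^{T-1}\frac1{\omega_n},\qquad B_T=\sum_{n=0}^{T-1}\omega_n,\qquad \tau_T=\sqrt{A_TB_T},\qquad\kappa_T=\frac{\tau_T^2}{T^2}.$$

Thus $\kappa_T\ge1$ is the ratio of the arithmetic mean of $\omega_0,\dots,\omega_{T-1}$ to their harmonic mean, and $\tau_T\ge T$ is increasing.

A positive sequence $\ell_T$ is *slowly varying* if $\ell_{\lfloor xT\rfloor}/\ell_T\to1$ for every $x>0$. The convergence is then uniform for $x$ in compact subsets of $(0,\infty)$, and $T^\nu\ell_T\to\infty$ for every $\nu>0$ (Bingham et al. 1987, Chapter 1).

## 3 Efficiency of the time average and its large-sample characterization

We begin with a finite-sample bound. The equality in it is due to Burg (1972).

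**Proposition 3.1** *For every $T$,*

$$\frac{T}{A_T}=T\lambda_T\le TV_T\le\frac{B_T}{T}.\tag{5}$$

*In particular, $e_T\ge1/\kappa_T$. Equality holds in this bound if and only if $r(h)=-r(T-h)$ for $0<h<T$.*

There is no converse at a single sample size. For instance, $e_2=1$ for every noise, whereas $\kappa_2$ can be arbitrarily large. Our main result shows that $\kappa_T$ and $A_T$ nevertheless decide asymptotic efficiency.

**Theorem 3.2** *One has $e_T\to1$ if and only if*

$$A_{\lceil\tau_T\rceil}/A_T\longrightarrow1.\tag{6}$$

*When this holds, exactly one of the following occurs:*

- **(S)** *$\kappa_T\to1$, and $TV_T$ is slowly varying;*
- **(P)** *$\kappa_T\to\infty$, and $V_T$ is slowly varying.*

*Consequently, if $V_T$ is not slowly varying, and in particular if $r(h)=O(h^{-\nu})$ for some $\nu>0$, then*

$$e_T\to1\quad\Longleftrightarrow\quad\Big(\frac1T\sum_{n<T}\omega_n\Big)\Big(\frac1T\sum_{n<T}\frac1{\omega_n}\Big)\to1.$$

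The standard regime (S) contains the classical examples. In the persistent regime (P), doubling the number of observations brings asymptotically no relative gain to either estimator.

The same quantities determine when averaging attains the optimal order of variance.

**Theorem 3.3** *One has $\inf_Te_T>0$ if and only if $\sup_TA_{\lceil2\tau_T\rceil}/A_T<\infty$.*

In regime (S), the quantity $\kappa_T-1$ also measures the size of the loss, and it controls the estimation of trends.

**Theorem 3.4** *Suppose that $\kappa_T\to1$.*

*(a) For all sufficiently large $T$,*

$$\sup_{m\ge T}\Big(\frac1{e_m}-1\Big)\le\sup_{m\ge T}(\kappa_m-1)\le100\sup_{m\ge T}\Big(\frac1{e_m}-1\Big).$$

*Moreover, $1-e_T=o(1/T)$ only if the noise is uncorrelated.*

*(b) Fix $d$, and consider regression on the polynomials in $t$ of degree at most $d$, with noise $\varepsilon_1,\dots,\varepsilon_T$. There is a constant $C_d$ such that, for all large $T$, the ordinary least squares estimate of every linear function of the coefficients has at most $1+C_d(\kappa_T-1)$ times the variance of its best linear unbiased estimate.*

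Thus, outside regime (P), efficiency for a constant alone implies the conclusion of Grenander and Rosenblatt (1957) for all polynomial trends.

## 4 De-meaning and the optimal trade-off between training set size and precision of supervision

In this section, $N$ is fixed. We use the hypothesis

$$\Psi_T\succeq m_0I\quad\text{and}\quad TV_T\le M_0\qquad\text{for all }T,\tag{H}$$

where $m_0,M_0>0$. It holds whenever $m_0\le f\le M_0$.

As in Gnecco et al. (2021), the inputs of each unit $i$ are independent and identically distributed over time, with finite fourth moments and covariance $\Sigma_i$. We assume that $\Sigma=\sum_i\Sigma_i$ is nonsingular. Let $x_i^{\rm test}$ be a square-integrable test input, independent of the training data. The conditional generalization error is

$$R_i=\mathbb E\big\{(\hat\eta_i-\eta_i+(\hat\beta-\beta)'x_i^{\rm test})^2\mid X_1,\dots,X_N\big\}.$$

**Proposition 4.1** *Under (H) and these input assumptions, $\gamma=\lim T^{-1}\operatorname{tr}\Psi_T^{-1}$ exists and is positive, and*

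$$R_i=\frac{\sigma^2}{T}\big(TV_T+H_i+o_P(1)\big),\qquad H_i=\frac1\gamma\,\mathbb E\big|\Sigma^{-1/2}(x_i^{\rm test}-\mathbb Ex_{i,1})\big|^2.\tag{7}$$

*If $u$ is replaced by $w^\circ$ in (1), the same formula holds with $\lambda_T$ in place of $V_T$.*

Hence $e_T\to1$ says exactly that optimal weighting of the residuals would not improve the generalization error to first order.

Now let an example of cost $c\in[c_{\min},c_{\max}]$ have noise variance $\sigma^2=kc^{-\alpha}$, with $k,\alpha>0$. Given a budget $C$, Eq. (7) leads to the objective

$$F_C(c)=kc^{-\alpha}\Big(V_T+\frac{H_i}{T}\Big),\qquad T=\Big\lfloor\frac C{Nc}\Big\rfloor.$$

The rule of Gnecco et al. (2021) prescribes $c^\circ=c_{\min}$ if $\alpha<1$, $c^\circ=c_{\max}$ if $\alpha>1$, and any admissible cost if $\alpha=1$. We say that the rule *is valid at $\alpha$* if, for all $0<c_{\min}<c_{\max}$ and every prescribed $c^\circ$,

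$$F_C(c^\circ)\big/\inf_{c\in[c_{\min},c_{\max}]}F_C(c)\longrightarrow1\qquad(C\to\infty).$$

**Theorem 4.2** *Under (H), the following are equivalent:*

1. *the commutation property (2) holds;*
2. *$e_T\to1$;*
3. *$\kappa_T\to1$;*
4. *$TV_T$ is slowly varying;*
5. *the rule is valid at every $\alpha>0$;*
6. *the rule is valid at every positive $\alpha\ne1$.*

So, under (H), property (2) is not needed for the approximation (7), but it is necessary and sufficient for the design rule.

The commutation property also holds under long memory, where (H) fails.

**Proposition 4.3** *If the noise has a spectral density $f\ge m_0>0$ with $f(\theta)\to\infty$ as $\theta\to0$, then (2) holds.*

## 5 Examples

**AR(1) noise.** For $r(h)=\rho^{|h|}$, one has $\omega_n=(1+\rho)/(1-\rho)$ for $n\ge1$. For $T\ge2$, one also has $\Psi^{-1}\mathbf 1=(1,1-\rho,\dots,1-\rho,1)'/(1+\rho)$. Therefore

$$\kappa_T=1+\frac{4\rho^2(T-1)}{(1-\rho^2)T^2},\qquad\Delta_T=\frac{2\rho^2(T-2)}{(1+\rho)\,T\,\big(T(1-\rho)+2\rho\big)}.$$

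This proves the assumption of Gnecco et al. (2021) in their setting. By (4) and Theorem 3.4(a), no correlated noise with $m_0\le f\le M_0$ has $\Delta_T=o(1/T)$.

**A bounded density for which the rule fails.** Let $f(\theta)$ be proportional to $2+\cos(\log|\theta|)$. Substituting $\theta=x/T$ in the Fejér integral for $TV_T$ and using dominated convergence shows that $TV_T$ is proportional to $2+\operatorname{Re}(\zeta T^{-\mathrm i})+o(1)$, where

$$\zeta=\frac2\pi\int_0^\infty x^{\mathrm i-2}(1-\cos x)\,dx=\frac1{\Gamma(2-\mathrm i)\cosh(\pi/2)}\neq0.$$

This sequence is not slowly varying. Hence (H) holds, and all six statements of Theorem 4.2 fail.

**Efficiency without a spectral density.** Let $\omega_{2^j}=x_j\ge1$ for $j\ge1$, and let $\omega_n=1$ otherwise. Then $\lambda_T\sim1/T$ for every choice of the $x_j$. By Theorem 3.2, averaging is efficient if and only if $x_j=o(2^j)$. If $x_j\to\infty$, then $\limsup|a_n|=1$, which forces $\mu$ to be purely singular by Rakhmanov's lemma (see Simon 2005). Thus both efficiency and inefficiency occur for singular spectra.

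**The persistent regime.** For $\omega_n=n+1$, one has $A_T\sim\log T$ and $\tau_T\sim T\sqrt{(\log T)/2}$. Condition (6) holds, and $V_T\sim\lambda_T\sim1/\log T$.

**Neither half of (H) can be dropped.** Fractionally integrated noise of order $0<d<1/2$ has $a_n=d/(n-d)$ (Hosking 1981). Thus $\omega_n$ is asymptotic to a multiple of $n^{2d}$, and $\kappa_T\to1/(1-4d^2)$. Averaging is inefficient, as is well known, yet (2) holds by Proposition 4.3.

Conversely, take $r(1)=1/2$ and $r(h)=0$ for $h\ge2$. For odd $T$, one has $\Psi^{-1}\mathbf 1=(1,0,1,\dots,0,1)'$. It follows that $\lambda_T\sim V_T\sim2/T$, whereas $\Delta_T=(T-1)/(2T)$ for odd $T$.

## 6 Discussion and possible extensions

For one sample size, the average is exactly optimal if and only if $\mathbf 1$ is an eigenvector of $\Psi$ (Kruskal 1968). The necessity in Theorem 3.2 comes from imposing an approximate version of this relation at many sample sizes at once. Lemma A.3 is the inequality that combines these constraints.

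Several of our tools have a history. In the theory of orthogonal polynomials, $A_T$ and $B_T$ are the Christoffel–Darboux kernels of the first and second kind at the point $1$ (Simon 2005). Their geometric mean is the analogue of the length scale of subordinacy theory (Jitomirskaya and Last 1999). Eichinger et al. (2024) give necessary and sufficient conditions for local scaling limits of such kernels, at a scale set by the kernel itself. Efficiency requires in addition a comparison of that scale with the sample size. Equation (10) below is a displacement identity of the type studied by Kailath et al. (1979) and Sakhnovich (1996).

Our comparisons are with linear unbiased estimators that use the known covariance. Theorems 3.2 and 3.3 cover every stationary noise with nonsingular covariance matrices. Property (2), however, is characterized only under (H), with Proposition 4.3 as a further sufficient condition. A general characterization would have to account for zeros of the spectrum away from the origin, as the last example shows. Other possible extensions concern unbalanced panels and noise correlated across units.

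## Appendix 1: finite-sample inequalities

We identify $w\in\mathbb R^T$ with the polynomial $P(z)=\sum_tw_tz^{t-1}$. Then $\|w\|=\|P\|$ is the $L^2(\mu)$ norm of $P(e^{\mathrm i\theta})$. The average of $n$ terms corresponds to

$$D_n(z)=\frac{z^n-1}{n(z-1)},$$

and $|D_n|\le1$ on the unit circle.

Let $J$ be the matrix that reverses the coordinates. It commutes with $\Psi$. Put $g_t=\sum_{|h|<t}r(h)$ and $g=(g_1,\dots,g_T)'$. Summing the rows of $\Psi$ gives

$$2\Psi\mathbf 1=g+Jg.\tag{8}$$

**Lemma A.1** *One has*

$$\mathbf 1'\Psi^{-1}\mathbf 1=A_T,\qquad\mathbf 1'\Psi^{-1}g=T,\qquad g'\Psi^{-1}g=B_T.\tag{9}$$

*Proof* The middle identity follows from (8), since $\mathbf 1'\Psi^{-1}Jg=\mathbf 1'\Psi^{-1}g$.

Let $\phi_{n,j}$ be the coefficients of the best linear predictor of order $n$, and let $v_n$ be its error variance. For a sequence $y$, put $E_n(y)=y_{n+1}-\sum_{j=1}^n\phi_{n,j}y_{n+1-j}$. Successive prediction errors are uncorrelated, so

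$$y'\Psi_T^{-1}\tilde y=\sum_{n<T}E_n(y)E_n(\tilde y)/v_n.$$

The Durbin–Levinson recursion (Brockwell and Davis 1991, Sect. 5.2) states that $\phi_{n,n}=a_n$, $\phi_{n,j}=\phi_{n-1,j}-a_n\phi_{n-1,n-j}$ and $v_n=(1-a_n^2)v_{n-1}$. Hence $E_n(\mathbf 1)=\prod_{j\le n}(1-a_j)$ and $E_n(\mathbf 1)^2/v_n=1/\omega_n$. This proves the first identity.

The middle identity holds for every $T$, so $E_n(\mathbf 1)E_n(g)/v_n=1$ for every $n$. Therefore $E_n(g)^2/v_n=\omega_n$, which proves the third. □

*Proof of Proposition 3.1* By (8), $g=\Psi\mathbf 1+y$, where $y=(g-Jg)/2$ and $\mathbf 1'y=0$. Hence

$$B_T=T^2V_T+y'\Psi^{-1}y.$$

Together with (9), this gives (5). Equality requires $y=0$. Since $y$ has zero sum and $y_{t+1}-y_t=r(t)+r(T-t)$, this is the stated condition. □

Let $L$ be the lower triangular matrix with $1$ on the diagonal and $2$ below it. Let $M$ be the lower triangular Toeplitz matrix with $M+M'=2\Psi$. Then $LM=ML$, $L+L'=2\mathbf 1\mathbf 1'$ and $M\mathbf 1=g$. Consequently,

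$$L\Psi+\Psi L'=\tfrac12\big(M(L+L')+(L+L')M'\big)=g\mathbf 1'+\mathbf 1g'.\tag{10}$$

**Lemma A.2** *The matrix $W=\Psi^{1/2}L'\Psi^{-1/2}$ satisfies $\|W\|_2\le\sqrt2\,\tau_T$. If $P$ is a real polynomial of degree less than $T$ and $\hat P(z)=(P(z)-P(1))/(z-1)$, then*

$$\|\hat P\|\le\frac{\tau_T}{\sqrt2}\|P\|,\qquad\text{and}\qquad\|\hat P\|\le\frac{\tau_T}2\|P\|\quad\text{if }P(1)=0.\tag{11}$$

*Moreover, for all $n,T\ge1$,*

$$\sqrt{V_n}\le\sqrt{\lambda_T}\,\big(1+\sqrt2\,\tau_T/n\big).\tag{12}$$

*Proof* Write $\tau=\tau_T$, $x=\Psi^{-1/2}\mathbf 1$ and $y=\Psi^{-1/2}g$. By (9) and (10),

$$|x||y|=\tau,\qquad x'y=T,\qquad W+W'=xy'+yx'.$$

All eigenvalues of $W$ equal $1$, so $\operatorname{tr}W=\operatorname{tr}W^2=T$. In the Frobenius norm, $\|W+W'\|_F^2=2\tau^2+2T^2$. Expanding this gives

$$\|W\|_F^2=\tau^2+T^2-T,\qquad\|W-I\|_F^2=\tau^2+T^2-2T.$$

Both are at most $2\tau^2$. If $P$ has coefficient vector $w$, then $\hat P$ has coefficients $\hat w_t=\sum_{s>t}w_s$, that is, $\hat w=(L'-I)w/2$. This proves the bound on $W$ and the first part of (11).

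The matrices $W_1=W-yx'$ and $W_2=W-xy'$ are skew-symmetric, and

$$\|W_1\|_F^2+\|W_2\|_F^2=2\|W\|_F^2-\|W+W'\|_F^2+2\tau^2=2(\tau^2-T).$$

The nonzero singular values of a real skew-symmetric matrix come in equal pairs, so $\|W_1\|_2^2\le\tau^2-T$. If $w$ is a contrast, then $W\Psi^{1/2}w=W_1\Psi^{1/2}w$, and $L'w=2\hat w+w$ corresponds to $(z+1)\hat P$. Since $|z+1|^2+|z-1|^2=4$ on the circle,

$$4\|\hat P\|^2=\|L'w\|^2+\|w\|^2\le(\tau^2-T+1)\|w\|^2.$$

This proves the second part of (11).

Finally, let $P$ correspond to $w^\circ$. Then $D_n=D_nP-(z^n-1)\hat P/n$, and (12) follows from the first part of (11). □

By orthogonal projection, the maximum of $(w'y)^2$ over contrasts with $\|w\|\le1$ is $y'\Psi^{-1}y-\lambda_T(\mathbf 1'\Psi^{-1}y)^2$. Taking $y=g$ and $y=\Psi\mathbf 1$ gives

$$b_T:=\max_w|w'g|=\sqrt{\lambda_T(\tau_T^2-T^2)},\qquad\delta_T:=\max_w|w'\Psi\mathbf 1|=T\sqrt{V_T-\lambda_T}.\tag{13}$$

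**Lemma A.3** *For all $n,T\ge1$,*

$$b_T\le2\max_{T\le m<T+n}\delta_m+\tau_T\min\Big\{\sqrt{V_n},\ \frac{b_{T+n}}n\Big\}.\tag{14}$$

*Proof* Let $w\in\mathbb R^T$ be a contrast with $\|w\|\le1$ and polynomial $P$. Placing $j$ zeros in front of $w$ gives a contrast of length $T+j$ and the same norm. By (8) and (13) at that length,

$$\Big|w'Jg+\sum_tw_tg_{t+j}\Big|\le2\delta_{T+j}.$$

Average over $0\le j<n$. Since the maximum of $|w'Jg|$ is $b_T$, it remains to bound

$$\Xi=\frac1n\sum_{j<n}\sum_tw_tg_{t+j}$$

in two ways.

First, summation by parts gives $\sum_tw_tg_{t+j}=2\sum_t\hat w_t\,r(t+j)$. Hence

$$\Xi=2\operatorname{Cov}\Big(\sum_t\hat w_t\varepsilon_t,\ \frac1n\sum_{j<n}\varepsilon_{-j}\Big),$$

and (11) gives $|\Xi|\le\tau_T\sqrt{V_n}$.

Second, $\Xi$ is the scalar product of $(g_1,\dots,g_{T+n})$ with the contrast whose polynomial is $D_nP=(z^n-1)\hat P/n$. By (11), this contrast has norm at most $\tau_T/n$. Hence $|\Xi|\le\tau_Tb_{T+n}/n$. □

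## Appendix 2: proofs of the theorems in Section 3

Put $\epsilon_T=\sup_{m\ge T}(1/e_m-1)^{1/2}$. For $m\ge T$,

$$\delta_m\le m\epsilon_T\sqrt{\lambda_m}\le m\epsilon_T\sqrt{\lambda_T}.\tag{15}$$

### Proof of Theorem 3.2

*(i) Efficiency leaves only two possible growth rates.* Assume $\epsilon_T\to0$. Let $Y_1,Y_2,\dots$ be the averages of the noise over consecutive blocks of length $T$, and let $\chi_j=\operatorname{Corr}(Y_1,Y_{1+j})$. For $j\ge2$,

$$\operatorname{Cov}(Y_1-Y_2,\ Y_1+\dots+Y_j)=V_T(\chi_{j-1}-\chi_1).$$

The variable $Y_1-Y_2$ comes from a contrast of norm at most $2\sqrt{V_T}$. By (13) and (15), $|\chi_{j-1}-\chi_1|\le2j\epsilon_T$. Computing the variance of $(Y_1+\dots+Y_j)/j$ and using $e_T\to1$, we get, for each fixed $j$,

$$\frac{\lambda_{jT}}{\lambda_T}=\frac1j+\Big(1-\frac1j\Big)\chi_1+o(1).\tag{16}$$

Since the left-hand side is positive for every $j$, we have $\liminf_T\chi_1\ge0$.

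Let $q_T=\lambda_{2T}/\lambda_T\le1$. The cases $j=2$ and $j=4$ of (16) give $\liminf q_T\ge1/2$ and

$$q_{2T}=\psi(q_T)+o(1),\qquad\psi(q)=\frac{3q-1}{2q}.$$

The function $\psi$ is increasing, fixes $1/2$ and $1$, and satisfies $\psi(q)>q$ between them.

If $q_T\to1/2$, then (16) gives $\lambda_{jT}/\lambda_T\to1/j$ for every $j$.

Otherwise, there is $q_*\in(1/2,1)$ with $q_{T_0}\ge q_*$ for arbitrarily large $T_0$. Choose $T_0$ so large that the error term stays below $\psi(q_*)-q_*$ from then on. Then $q_{2^jT_0}\ge q_*$ for all $j$. The lower limit of this sequence is a fixed point of $\psi$, so it equals $1$. Since $\lambda_T$ is monotone, it follows that $\lambda_{jT}/\lambda_T\to1$ for every $j$.

Monotonicity extends both limits to real factors $x>0$. Indeed, with $m=\lfloor T/j\rfloor$ and $T$ large,

$$jm\le T\le(j+1)m,\qquad \lfloor xj\rfloor m\le\lfloor xT\rfloor\le(\lfloor xj\rfloor+2)m,$$

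and one lets $T\to\infty$ and then $j\to\infty$. Thus either $T\lambda_T$ or $\lambda_T$ is slowly varying, and the same holds with $V_T$ in place of $\lambda_T$.

*(ii) Necessity of (6).* Divide (14) by $\tau_T\sqrt{\lambda_T}$ and use (15). For $n\ge T$,

$$\sqrt{1-\frac1{\kappa_T}}\le\frac{4n\epsilon_T}{\tau_T}+\sqrt{(1+\epsilon_T^2)\frac{\lambda_n}{\lambda_T}}.\tag{17}$$

Suppose that $T\lambda_T$ is slowly varying. With $n=jT$, the right-hand side tends to $j^{-1/2}$. Since $j$ is arbitrary, $\kappa_T\to1$. Hence $\tau_T\sim T$, and (6) follows because $A_T/T$ is slowly varying. This is case (S).

Suppose instead that $\lambda_T$, and therefore $A_T$, is slowly varying. The Cauchy–Schwarz inequality gives

$$B_n(A_n-A_m)\ge(n-m)^2\qquad(m<n).\tag{18}$$

Taking $n=T$ and $m=\lfloor T/2\rfloor$ shows that $\kappa_T\to\infty$. Then (17) with $n=\lceil\tau_T\rceil$ gives $\lambda_n/\lambda_T\to1$, which is (6). This is case (P).

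*(iii) Sufficiency of (6).* If $\kappa_T\to1$, Proposition 3.1 gives $e_T\to1$. Otherwise, there is $\nu\in(0,1]$ such that $\tau_T\ge(1+\nu)T$ for infinitely many $T$. For such a $T$, let

$$T'=\lceil(1+\nu)T\rceil\le\min\{2T,\lceil\tau_T\rceil\}.$$

By (18),

$$\kappa_{T'}\ge\frac{\nu^2}4\,\frac{A_T}{A_{\lceil\tau_T\rceil}-A_T}.$$

By (6), this exceeds $16$ once $T$ is beyond a fixed threshold. Then $\tau_{T'}\ge4T'$, and the argument can be repeated from $T'$. Each step at most doubles the index, and $\tau_T$ is increasing, so $\tau_T\ge2T$ for all large $T$. Now (6) gives $A_{2T}/A_T\to1$. By monotonicity, $\lambda_T$ is slowly varying.

Fix $x>0$. For large $n$, let $T$ be the largest index with $\tau_T\le xn$. Then $T\to\infty$ with $n$, and

$$\lambda_T\sim\lambda_{T+1}\sim\lambda_{\lceil\tau_{T+1}\rceil}\le\lambda_{\lceil xn\rceil}\sim\lambda_n.$$

By (12), $\limsup V_n/\lambda_n\le(1+\sqrt2x)^2$. Letting $x\to0$ gives $e_n\to1$.

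Finally, a power bound on $r(h)$ gives a power bound on $V_T$, which excludes (P). □

### Proof of Theorem 3.3

Suppose that $A_{\lceil2\tau_T\rceil}\le KA_T$ for all $T$. Given $n$, let $T$ be the largest index with $\tau_T\le n$. It exists because $\tau_1=1$. Then $A_n\le KA_{T+1}\le K^2A_T$, and (12) gives $V_n\le(1+\sqrt2)^2K^2\lambda_n$.

Conversely, suppose that $e_T\ge e_*>0$ for all $T$. A sum of $n$ consecutive errors is the difference of a sum of $3n$ and a sum of $2n$ consecutive errors. Hence $\sqrt{V_n}\le3\sqrt{V_{3n}}+2\sqrt{V_{2n}}$, which gives

$$A_{2n}\le(25/e_*)A_n.\tag{19}$$

Let $n=\lfloor\sqrt{e_*}\,\tau_T/8\rfloor$. If $n<T$, then $\tau_T\le8T/\sqrt{e_*}$, and a bounded number of applications of (19) suffices.

If $n\ge T$, then $\kappa_T\ge64$. For $T\le m<T+n$, we also have $\delta_m\le2n\sqrt{\lambda_T/e_*}\le\tau_T\sqrt{\lambda_T}/4$. Thus (14) gives

$$\sqrt{63/64}\le\tfrac12+\sqrt{V_n/\lambda_T}.$$

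It follows that $V_n\ge\lambda_T/5$, so $A_n\le5A_T/e_*$. Since $\lceil2\tau_T\rceil/n$ is bounded in terms of $e_*$, Eq. (19) completes the proof. □

### Proof of Theorem 3.4

By Proposition 3.1 and Theorem 3.2, case (S) holds.

*(a)* The left inequality follows from Proposition 3.1. Put $s_T=\sqrt{\kappa_T-1}$, so that $b_T=T\sqrt{\lambda_T}\,s_T$. Apply (14) with $n=5T$, using the second term of the minimum. Since $T\lambda_T$ is slowly varying and $\tau_T\sim T$, the first inequality in (15) gives

$$s_T\le(2\sqrt6+o(1))\,\epsilon_T+\Big(\frac{\sqrt6}5+o(1)\Big)s_{6T}\le5\epsilon_T+\tfrac12s_{6T}$$

for all large $T$. The sequence $s_T$ is bounded, so taking suprema yields $\sup_{m\ge T}s_m\le10\epsilon_T$.

If $1-e_T=o(1/T)$, it follows that $\kappa_T-1=o(1/T)$. On the other hand,

$$T^2(\kappa_T-1)=\sum_{0\le m<n<T}\frac{(\omega_m-\omega_n)^2}{\omega_m\omega_n}.$$

If $\omega_h\ne\omega_0$ for some $h$, then for each $n>h$ the two terms with $m\in\{0,h\}$ contribute at least a fixed positive amount. This is a contradiction. Hence $\omega_n$ is constant, and all partial autocorrelations vanish.

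*(b)* Put

$$\tilde\Psi=\frac{\Psi}{T\lambda_T},\qquad \xi=\frac{g}{T\lambda_T}-\mathbf 1,\qquad \|y\|_-^2=y'\tilde\Psi^{-1}y.$$

By (9), $\|\mathbf 1\|_-=\sqrt T$ and $\|\xi\|_-=\sqrt T\,s_T$. Consider the seminorm $\mathcal N(y)=\|(\tilde\Psi-I)y\|_-$, which satisfies

$$\mathcal N(y)^2=y'\tilde\Psi y+y'\tilde\Psi^{-1}y-2|y|^2.\tag{20}$$

Equation (8) gives $\mathcal N(\mathbf 1)\le\sqrt T\,s_T$. Equation (10) gives

$$(\tilde\Psi-I)L'=-L(\tilde\Psi-I)+\xi\mathbf 1'+\mathbf 1\xi'.$$

By Lemma A.2, $\|Ly\|_-\le\sqrt2\,\tau_T\|y\|_-$. By (20), $|\xi'y|\le\|\xi\|_-(2|y|^2+\mathcal N(y)^2)^{1/2}$. Therefore

$$\mathcal N(L'y/T)\le\sqrt{2\kappa_T}\,\mathcal N(y)+s_T|y|+s_T\big(2|y|^2+\mathcal N(y)^2\big)^{1/2}.$$

The vector $y_j=(L'/T)^j\mathbf 1$ is a polynomial of degree $j$ in $t$. Its entries are $2^j(1-t/T)^j/j!+O(1/T)$, uniformly in $t$. Induction gives $\mathcal N(y_j)=O(\sqrt T\,s_T)$. The Gram matrix of $y_0,\dots,y_d$, divided by $T$, has a positive definite limit. Hence $\mathcal N(y)=O(s_T|y|)$, uniformly over polynomials $y$ of degree at most $d$.

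The weights of an ordinary least squares estimate form such a polynomial $y$. The weights $w$ of any linear unbiased estimate of the same quantity satisfy $w'y=|y|^2$, so $\|w\|^2\ge|y|^4/(y'\Psi^{-1}y)$. By (20), the ratio of the variances is at most

$$\frac{(y'\tilde\Psi y)(y'\tilde\Psi^{-1}y)}{|y|^4}\le\Big(1+\frac{\mathcal N(y)^2}{2|y|^2}\Big)^2=1+O(s_T^2).\qquad\square$$

## Appendix 3: proofs of the results in Section 4

Under (H), one has $m_0\le T\lambda_T\le TV_T\le M_0$ and $T|w^\circ|^2\le M_0/m_0$. In this appendix, $P$ denotes the polynomial of $w^\circ$.

### Proof of Proposition 4.1

The entry $(\Psi_T^{-1})_{tt}$ is the reciprocal of the error variance in interpolating $\varepsilon_t$ from $t-1$ earlier and $T-t$ later values. It is nondecreasing in both numbers and lies in $[1,1/m_0]$. Hence the limit $\gamma$ exists and is positive.

By (3), $0\preceq\Phi^+\preceq I/m_0$ and $\operatorname{tr}\Phi^+=\operatorname{tr}\Psi^{-1}+O(1)$. Since $\Phi^+\mathbf 1=0$, the matrix $X_i'\Phi^+X_i$ has mean $(\operatorname{tr}\Phi^+)\Sigma_i$. Its entries have variance $O(\|\Phi^+\|_F^2)=O(T)$. Thus $G/T\to\gamma\Sigma$ in probability.

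Let $y\in\{u,w^\circ\}$ be the weights used for $\hat\eta_i$, and put $\tilde x=x_i^{\rm test}-X_i'y$. The prediction error is $\sigma y'\varepsilon_i+(\hat\beta-\beta)'\tilde x$. By (3), $\Phi^+\Psi y=y-w^\circ$. Therefore, with expectations over the test input,

$$R_i/\sigma^2=\|y\|^2+\mathbb E\{\tilde x'G^{-1}\tilde x\}+2\,\mathbb E\{\tilde x\}'G^{-1}X_i'(y-w^\circ).$$

Both weight vectors have sum $1$ and squared Euclidean norm $O(1/T)$. Hence $X_i'y\to\mathbb Ex_{i,1}$ and $X_i'(y-w^\circ)\to0$ in probability, which proves both assertions. □

### Proof of Theorem 4.2

Hypothesis (H) excludes case (P). Theorem 3.2 therefore gives $2\Leftrightarrow3$ and $2\Rightarrow4$. By (4), $m_0\Delta_T\le1/e_T-1$, so $2\Rightarrow1$. The implication $5\Rightarrow6$ is immediate. Write $\ell_T=TV_T$.

*$1\Rightarrow2$.* On $|\theta|\le\pi/n$ one has $|D_n|\ge2/\pi$, so (H) gives $\mu([-x,x])=O(x)$. Since $|D_T|\le\pi/(T|\theta|)$, summing over dyadic intervals gives

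$$\int_{|\theta|>K/T}|D_T|^2d\mu=O\Big(\frac1{KT}\Big),$$

uniformly for $K\ge1$. Moreover, $\|D_T-P\|^2\le V_T$, and on the circle

$$|D_T-P|\le\sqrt T\,|u-w^\circ|\le\sqrt{M_0\Delta_T}.$$

Split the integral $V_T-\lambda_T=\int(D_T-P)\overline{D_T}\,d\mu$ at $|\theta|=K/T$. The uniform bound on the inner part and the Cauchy–Schwarz inequality on the outer part give

$$T(V_T-\lambda_T)=O\big(K\sqrt{\Delta_T}+K^{-1/2}\big).$$

Let $T\to\infty$ and then $K\to\infty$. Since $T\lambda_T\ge m_0$, we obtain $e_T\to1$.

*$4\Rightarrow2$.* Put $S(m)=m^2V_m$ and $S(0)=0$. Since $\ell_T$ is bounded and slowly varying, $S(m)=m\ell_T+o(T)$ uniformly for $0\le m\le2T$.

Fix $x\in(0,1)$ and let $n=\lceil xT\rceil$. Two averages of length $n$ at lag $0\le h<T$ have covariance

$$\frac{S(h+n)+S(|h-n|)-2S(h)}{2n^2}=\ell_T\frac{(n-h)_+}{n^2}+o(1/T),$$

uniformly in $h$. The leading term is the corresponding covariance for uncorrelated noise of variance $\ell_T$.

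Let $\tilde w$ be the coefficient vector of $D_nP$. It has sum $1$ and length less than $T+n$. Since $(\sum_t|w_t^\circ|)^2\le M_0/m_0$,

$$\lambda_T\ge\|D_nP\|^2=\ell_T|\tilde w|^2+o(1/T)\ge\frac{\ell_T}{T+n}+o(1/T).$$

Thus $\liminf e_T\ge1/(1+x)$, and we let $x\to0$.

*$4\Rightarrow5$.* Since $m_0\le\ell_T\le M_0$, the sequence $\ell_T$ is slowly varying if and only if $\ell_T+H_i$ is. In that case, uniformly on $[c_{\min},c_{\max}]$,

$$F_C(c)=\frac{kN}{C}\,(\ell_{\lfloor C\rfloor}+H_i)\,c^{1-\alpha}\,(1+o(1)),$$

and the rule minimizes $c^{1-\alpha}$.

*$6\Rightarrow4$.* Fix $x>0$ with $x\ne1$. Take the cost interval with endpoints $1$ and $x$, and the budgets $C=NxT$. Then

$$\frac{F_C(1)}{F_C(x)}=x^{\alpha-1}\,\frac{\ell_{\lfloor xT\rfloor}+H_i}{\ell_T+H_i}\,(1+o(1)).$$

For $\alpha$ on one side of $1$, the upper limit of this ratio is at most $1$. On the other side, its lower limit is at least $1$. Letting $\alpha\to1$ from both sides shows that $\ell_T+H_i$ is slowly varying. □

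### Proof of Proposition 4.3

The prediction error variances $\prod_{j\le n}(1-a_j^2)$ are at least $m_0$, so $a_n\to0$. Hence $\omega_{n+1}/\omega_n\to1$, which gives $1/\omega_T=o(A_T)$ and $\lambda_{T+1}\sim\lambda_T$.

Both $P$ and $zP$ are weight vectors of length $T+1$, with sum $1$ and variance $\lambda_T$. Each is therefore at distance $\sqrt{\lambda_T-\lambda_{T+1}}$ from the optimal weights of that length. It follows that $\|(z-1)P\|^2=o(\lambda_T)$.

For fixed $x\in(0,\pi)$, splitting Parseval's integral at $|\theta|=x$ gives

$$|w^\circ-u|^2\le|w^\circ|^2\le\frac{\lambda_T}{\inf_{0<|\theta|\le x}f(\theta)}+\frac{\|(z-1)P\|^2}{4m_0\sin^2(x/2)}.$$

Divide by $\lambda_T$, and let $T\to\infty$ and then $x\to0$. By (4), $\Delta_T\to0$. □
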